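# Labeling Hierarchical Taxonomies Is NP-Hard to Approximate Within Ω(log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *taxonomy labeling problem*, the nodes of an $n$-node tree carry some of the values of $k$ attributes. The missing values must be filled in so that the largest number of attributes changing across an edge is as small as possible. Rabani, Schulman and Swamy gave an $O(\log^2 k)$-approximation algorithm and an $\Omega(\log k)$ integrality gap for their linear program. This left open whether some other method achieves a constant factor.

We show that none does, unless P = NP. For some constant $\gamma>0$, it is NP-hard to distinguish instances of optimum at most 1 from instances of optimum greater than $\gamma\log\log n$. This holds even with binary attributes and with values given only at the leaves. Known cup-game techniques yield an $O(\log\log n)$-approximation, which we include. Hence, if P ≠ NP, the best ratio achievable in polynomial time is $\Theta(\log\log n)$. The same holds for multicut packing on trees.

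In terms of $k$ alone the algorithm has ratio $O(\log k)$. We rule out $o(\log k/\log\log k)$ under the stronger assumption that, for some $\delta>0$, 3SAT formulas of size $N$ cannot be decided in time $2^{N^\delta}$.

## 1 Introduction

**Problem definition and motivation.** Suppose that items are organized in a tree and described by $k$ discrete attributes, and that only some attribute values are known. The *taxonomy labeling problem* asks for the remaining values, chosen so that no two adjacent items differ in many attributes. Rabani, Schulman and Swamy [14] introduced it as a model for annotating hierarchical clusterings and evolutionary trees. They reduced it to *multicut packing* on trees, where one chooses a multicut for each of $k$ families of terminal pairs so that no edge is used too often.

Their results leave a basic question unanswered. When each node is either fully labeled or blank, they obtain a 16-approximation. For arbitrary partial labels they obtain $O(\log^2 k)$, and their linear program has unbounded integrality gap. Is the gap a defect of the relaxation, or are partial labels inherently harder? The gap instances do not decide this. They are easy to solve directly, and for fixed $k$ and fixed value sets so is every instance, by dynamic programming.

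**Our results.** We determine the approximability of both problems as a function of $n$, up to constant factors, assuming P ≠ NP. The main result, proved in Section 5, is that for some constant $\gamma>0$ it is NP-hard to distinguish

$$OPT\le 1\qquad\text{from}\qquad OPT>\gamma\log\log n .$$

The attributes are binary and only leaves carry prescribed values. The same reduction gives NP-hardness of approximation within $\Omega(\log d)$ on trees of depth $d$, for every sufficiently large constant $d$.

Section 6 gives a deterministic algorithm with ratio $O(\min\{\log\log n,\log k,\log d\})$. It is a routine combination of known ideas, included to show that the lower bounds in $n$ and $d$ are tight. It rounds the linear program of [14]. So for worst-case ratios in these two parameters, no polynomial-time method beats that program by more than a constant factor, unless P = NP.

Section 7 treats the parameter $k$. If 3SAT cannot be solved in time $2^{N^\delta}$ for some $\delta>0$, then no polynomial-time algorithm has ratio $o(\log k/\log\log k)$. Here a factor of $\log\log k$ remains between our bounds.

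The reduction views a labeling as an agent that walks down the tree, changing a few attributes per edge, without knowing which branch comes next. Its label at the root is supposed to encode a solution of a Label Cover instance, and each subtree tests a small part of that encoding. Shallow tests are too weak, because the linear program can be rounded well on shallow trees. Deep tests have a different problem. A cheating agent may move $C$ times as fast as an honest one, so it has time to abandon its root label and imitate an honest agent that passes this particular test.

We overcome this in two steps. Section 3 analyzes a token game that lets the tree keep evidence about the root label alive against a faster opponent. Section 4 shows that *every* root label supplies evidence that can be sharpened in this game to a short list of candidate solutions. Together they give tests of depth $2^{O(C)}$ and size $2^{2^{O(C)}}$, which allows $C=\Theta(\log\log n)$.

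**Related work.** The case of fully labeled or blank nodes goes back to Ravi and Kececioglu [15]. On a star it is the closest string problem, which is NP-hard [9] and has a PTAS [12]. With partial labels, stars are NP-hard to approximate within $2-\epsilon$. This follows from the $(2+\epsilon)$-SAT theorem of Austrin, Guruswami and Håstad [1] by using one leaf per clause. We know of no earlier hardness factor above 2 for taxonomy labeling.

Barman and Chawla [2] gave a constant-factor approximation for packing multiway cuts in general graphs, where each terminal is a single vertex. They observe that this does not cover labeling problems, in which a terminal is a set of vertices.

The gap instance of [14] can be read as a strategy for the filler in the cup game of Dietz and Sleator [6], unrolled into a tree. We borrow this unrolling and apply it to a different game. Our algorithm uses the greedy strategy of [6]. It also uses random thresholds, following the randomized cup-game strategies of Dietz and Raman [5] and of Bender, Farach-Colton and Kuszmaul [4].

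We encode Label Cover solutions by the long code of Bellare, Goldreich and Sudan [3]. Decoding a monotone family by varying the bias of a product measure is an idea of Dinur and Safra [8]. Lemma 4.1 is close in content to the junta theorem of Dinur and Friedgut [7] for intersecting families. We prove the quantitative form that we need from Talagrand's version [16] of the Kahn–Kalai–Linial theorem [11].

## 2 Problem definition and preliminaries

Logarithms are to base 2, and $[t]=\{1,\dots,t\}$.

**The Taxonomy Labeling Problem.** The input is a rooted tree $T$ with $n$ nodes, finite sets $\Sigma_1,\dots,\Sigma_k$, and a prescribed value in $\Sigma_i$ for some pairs (node, attribute $i$). A *labeling* gives each node an element of $\Sigma_1\times\dots\times\Sigma_k$ that agrees with the prescribed values. Its *cost* is the maximum Hamming distance between the labels of adjacent nodes. The minimum cost is $OPT$.

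**The Multicut Packing Problem.** The input is a tree and sets $M_1,\dots,M_k$ of pairs of distinct nodes. A solution consists of edge sets $F_1,\dots,F_k$ such that $F_i$ separates every pair in $M_i$. Its cost is $\max_e|\{i:e\in F_i\}|$.

Given a labeling instance, let $M_i$ consist of the pairs of nodes with different prescribed values of attribute $i$. Solutions to the two instances can be converted into each other in polynomial time without increasing the cost [14, Lemma 2.1]. We therefore prove lower bounds for labeling and upper bounds for packing.

**Label Cover.** An instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, alphabets $A$ and $L$, and a map $\pi_e:A\to L$ for each edge $e$. An assignment chooses $a_u\in A$ for each $u\in U$ and $b_v\in L$ for each $v\in V$. It satisfies $e=(u,v)$ if $\pi_e(a_u)=b_v$. We use three published results.

THEOREM 2.1 (Moshkovitz and Raz [13]). *Let $0<\epsilon\le 1/2$, possibly depending on $N$. A 3SAT formula of size $N$ can be transformed, in time $\mathrm{poly}(N)\,2^{\mathrm{poly}(1/\epsilon)}$, into a Label Cover instance with*

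$$|E|\le \mathrm{poly}(N/\epsilon),\qquad |L|\le\mathrm{poly}(1/\epsilon),\qquad \log|A|\le\mathrm{poly}(1/\epsilon).$$

*If the formula is satisfiable, some assignment satisfies all edges. Otherwise every assignment satisfies at most an $\epsilon$ fraction of them.*

The next statement is Gillman's Chernoff bound, applied to all walks of $D$ vertices in an explicit constant-degree expander on $X$.

THEOREM 2.2 (Gillman [10]). *Given a nonempty finite set $X$ and an integer $D\geq 1$, one can list a nonempty multiset of $D$-tuples from $X$ in time $\mathrm{poly}(|X|)\,2^{O(D)}$, with the following property. If $X'\subseteq X$ has density at most $\eta$, then at most an $O(e^{-\Omega(\eta^2D)})$ fraction of the tuples have more than $2\eta D$ entries in $X'$.*

A *$p$-random* subset of a finite set contains each element independently with probability $p$. Let $\mathcal U$ be an upward-closed family of subsets, let $R$ be $p$-random, and put $g(p)=\Pr[R\in\mathcal U]$. The *influence* of an element $b$ at $p$ is $\Pr[R\cup\{b\}\in\mathcal U,\ R\setminus\{b\}\notin\mathcal U]$.

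THEOREM 2.3 (Talagrand [16, Corollary 1.2]). *There is an absolute constant $\tau>0$ such that, if $p\in[1/4,1/2]$ and all influences at $p$ are at most $\theta\in(0,1)$, then*

$$g'(p)\ \ge\ \tau\, g(p)\,(1-g(p))\ln(1/\theta).$$

## 3 A supply game

Fix positive integers $C$ and $c$, and put $B=8C$. In the reduction, $c$ will be the cost of an honest labeling and $C$ will be the gap.

A *supply network* is a finite directed acyclic graph in which every node has at most $4B$ out-neighbors, and every node other than a source has exactly $B$ in-neighbors. The *height* $\mathrm{ht}(x)$ of a node is the length of a longest path ending at $x$.

Consider a network with at most $s$ nodes and all heights at most $\lambda$. Define

$$S=\lceil\log(2s\,8^\lambda)\rceil,\qquad Q=2Bc\,8^\lambda4^S,\qquad m=2sQ. \tag{1}$$

**The Game.** Initially each source holds $m$ distinguishable tokens and the other nodes hold none. A *pull* at a non-source node $x$ moves one token to $x$ from each of its $B$ in-neighbors. It is legal if all of them hold a token.

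There are stages $i=0,\dots,S-1$. In stage $i$ the *builder* makes some number $p_i$ of pulls. Then the *saboteur* deletes any set of at most $Cp_i$ tokens. The builder wants every node to hold tokens at the end.

The saboteur can delete only an eighth as many tokens as are moved. But a token may have to travel $\lambda$ arcs, so replacing a deleted token can be expensive. The builder copes by lowering its goals from stage to stage.

**The Strategy.** For $0\le i\le S$, the *quota* of node $x$ is

$$q_i(x)=2Bc\cdot 8^{\lambda-\mathrm{ht}(x)}\,4^{S-i}.$$

Call $x$ *short* in stage $i$ if it begins the stage with fewer than $q_i(x)/2$ tokens. The builder visits the short nodes in order of nondecreasing height and makes $q_i(x)/(2B)$ pulls at each such node $x$. Ties, and the choice of tokens to move, are resolved by a fixed order.

LEMMA 3.1. *Against every saboteur, no source is ever short and all pulls are legal. Each $p_i$ is a multiple of $c$, and $\sum_i p_i\le sQ$. At the end every node holds at least $c$ tokens.*

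*Proof.* Let $n_i(x)$ be the number of tokens at $x$ after $i$ stages. Define the deficit

$$\Phi_i=\sum_x\max\{0,\ q_i(x)-n_i(x)\}.$$

We prove by induction that $\Phi_i\le 8^{-i}sQ$ and that no source is short in stage $i$. Both statements hold for $i=0$.

Consider stage $i$ and a node $y$. Tokens leave $y$ only through pulls at nodes of greater height. Before any such pull, $y$ holds at least $q_i(y)/2$ tokens: either it was not short, or it has just received that many. Each of its at most $4B$ out-neighbors has quota at most $q_i(y)/8$. So the number of tokens leaving $y$ is at most

$$4B\cdot\frac{q_i(y)}{8\cdot 2B}=\frac{q_i(y)}4 .$$

Thus all pulls are legal. After them, every node $y$ holds at least $q_i(y)/4=q_{i+1}(y)$ tokens.

A short node $x$ contributes more than $q_i(x)/2$ to $\Phi_i$, so $p_i\le\Phi_i/B$. The next deficit is caused only by deletions, and each deletion adds at most 1 to it. Hence

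$$\Phi_{i+1}\le Cp_i\le\Phi_i/8.$$

Through pulls and deletions together, a source has so far lost at most

$$\sum_{j\le i}\big(4^{-j-1}Q+8^{-j-1}sQ\big)\le Q/3+sQ/7<sQ$$

tokens. It therefore still holds at least $Q$ tokens and is not short. This completes the induction.

The number of pulls at each visited node is a multiple of $c$, and $\sum_ip_i\le\sum_i\Phi_i/B\le sQ$. Finally,

$$\Phi_S\le 8^{-S}sQ=2Bc\cdot s\,8^\lambda2^{-S}\le Bc .$$

Since $q_S(x)\ge 2Bc$, every node ends with at least $Bc\ge c$ tokens. ∎

## 4 Decoding the label of the root

Let $L$ be a finite set and $\mathcal Y$ a family of subsets of $L$. The encoding of $b\in L$ is the function $Y\mapsto\mathbf 1[b\in Y]$ on $\mathcal Y$. For an arbitrary $f:\mathcal Y\to\{0,1\}$, the *dissent set* of $Y$ is

$$W_f(Y)=\{b\in L:\ \mathbf 1[b\in Y]\ne f(Y)\}.$$

It equals $Y$ or $L\setminus Y$, and consists of the elements whose encodings disagree with $f$ at $Y$.

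A *derivation* is a supply network with a set $W(x)\subseteq L$ at each node and a designated *output* node with no out-neighbors. It must obey the following rule.

> (D) If $x$ is not a source and $b\in W(x)$, then $b\in W(y)$ for all but at most one in-neighbor $y$ of $x$.

Its *residue* is $L\setminus W(\text{output})$. We say that $f$ *supports* the derivation if the set at every source is contained in a dissent set of $f$.

Call $\mathcal Y$ *$(\kappa,\lambda)$-decodable* if every $f:\mathcal Y\to\{0,1\}$ supports a derivation with at most $2^\lambda$ nodes, heights at most $\lambda$, and a residue of size at most $\kappa$. The residue will serve as the list of candidates decoded from $f$.

**The cube.** Let $L_1,\dots,L_{4B}$ be pairwise disjoint subsets of $L$, possibly empty. The *cube* on these blocks has a node for each $I\subseteq[4B]$ with $|I|\ge B$, and $W(I)=\bigcup_{i\in I}L_i$. The nodes with $|I|=B$ are the sources. If $|I|>B$, the in-neighbors of $I$ are the sets $I\setminus\{i\}$ for the $B$ smallest $i\in I$. The output is $[4B]$.

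Rule (D) holds because the blocks are disjoint. The cube has at most $2^{4B}$ nodes, out-degrees at most $4B$, and heights at most $3B$.

LEMMA 4.1. *There is an absolute constant $\alpha$ such that, for every finite set $L$, the family of all subsets of $L$ is $(2^{\alpha B},4B)$-decodable.*

*Proof.* Fix $f$, and let $\mathcal W$ be the family of all subsets of its dissent sets. This family is downward closed. For every $Y\subseteq L$ it contains $Y$ or $L\setminus Y$.

For $K\subseteq L$, let $g_K(p)$ be the probability that a $p$-random subset of $L\setminus K$ is not in $\mathcal W$. Then $g_K$ is nondecreasing and $g_\emptyset(1/2)\le 1/2$.

Put $\theta=e^{-48B/\tau}$. Choose $K\subseteq L$ and $p\in[1/4,1/2]$ to minimize

$$F(K,p)=e^{16B(1/2-p)}\,g_K(p)+\frac\theta4\,|K| .$$

The minimum is at most $F(\emptyset,1/2)\le 1/2$. Hence $|K|\le 2/\theta\le 2^{\alpha B}$ for a suitable $\alpha$, and $g_K(p)\le 1/2$.

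Consider the upward-closed family of subsets of $L\setminus K$ that are not in $\mathcal W$. Let $I_b$ be the influence of $b\in L\setminus K$ on it at $p$. Conditioning on whether $b$ is chosen gives

$$g_K(p)-g_{K\cup\{b\}}(p)=pI_b .$$

Since $F(K\cup\{b\},p)\ge F(K,p)$, we get $pI_b\le\theta/4$, and so $I_b\le\theta$. By Theorem 2.3,

$$g_K'(p)\ \ge\ 48B\,g_K(p)\,(1-g_K(p))\ \ge\ 24B\,g_K(p).$$

We claim that $g_K(1/4)\le e^{-4B}/2$. This is immediate if $g_K(p)=0$. Otherwise

$$\frac{\partial F}{\partial p}(K,p)=e^{16B(1/2-p)}\big(g_K'(p)-16B\,g_K(p)\big)>0 .$$

Minimality then forces $p=1/4$, and $F(K,1/4)\le 1/2$ gives the claim.

Now place each element of $L\setminus K$ independently and uniformly in one of $4B$ blocks. The union of any $B$ fixed blocks is a $(1/4)$-random subset of $L\setminus K$. So the probability that some union of $B$ blocks lies outside $\mathcal W$ is at most $2^{4B}e^{-4B}/2<1$. Fix a partition for which all such unions lie in $\mathcal W$. The cube on these blocks is supported by $f$, and its residue is $K$. ∎

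## 5 An $\Omega(\log\log n)$ hardness of approximation

We describe the reduction for a general decodable family, since Section 7 uses a second one.

**The Construction.** Choose $\kappa$, put $\epsilon=1/(4C\kappa)$, and apply Theorem 2.1 to the given formula. Let $\mathcal Y$ be a $(\kappa,\lambda)$-decodable family of subsets of $L$. We assume that $\lambda\ge B$ and $\kappa\le 2^{O(\lambda)}$.

For each $u\in U$, apply Theorem 2.2 to the set of edges at $u$, with $\eta=1/(4C)$. Take $D=O(C^2\log(2|A|))$ to be a multiple of $2C$, large enough that the exceptional fraction is less than $1/|A|$. We call the resulting tuples the *samples* at $u$.

Set $s=D2^\lambda$, define $S,Q,m$ by (1), and put $M=2sm$. Then

$$1/\epsilon,\ \ |L|,\ \ \log|A|,\ \ D,\ \ s,\ \ S,\ \ Q/c,\ \ M/c\ \ \le\ 2^{O(\lambda)}. \tag{2}$$

1. *Attributes.* There is a binary attribute $(v,Y,t)$ for every $v\in V$, $Y\in\mathcal Y$ and $t\in[M]$.

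2. *Tests.* A test consists of the following data.
   - A vertex $u\in U$ and a sample $(e_1,\dots,e_D)$ at $u$. Write $e_j=(u,v_j)$.
   - Derivations $\Gamma_1,\dots,\Gamma_D$ over $L$, each with at most $2^\lambda$ nodes and heights at most $\lambda$.
   - For each source $x$ of each $\Gamma_j$, a set $Y_x\in\mathcal Y$, a bit $\beta_x$, and a set of $m$ attributes of the form $(v_j,Y_x,t)$. These attribute sets are pairwise disjoint over all sources in the test.

   The data must satisfy two conditions.

   (T1) For each source $x$ and each $b\in W(x)$, we have $\mathbf 1[b\in Y_x]=\beta_x$.

   (T2) For each $a\in A$, there are at most $D/(2C)$ indices $j$ for which $\pi_{e_j}(a)$ lies in the residue of $\Gamma_j$.

   Each test defines a supply game on the disjoint union of $\Gamma_1,\dots,\Gamma_D$. The tokens initially at a source $x$ are the $m$ attributes chosen for it. Each of them has *target value* $\beta_x$, which stays the same when the token moves.

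3. *The tree.* Start with a root. For each test, let the builder follow the strategy of Section 3. A *history* of length $i$ is a sequence $X=(X_0,\dots,X_{i-1})$ of legal deletion sets for the first $i$ stages. It determines the positions of all tokens and, if $i<S$, the builder's pulls in stage $i$.

   For every test and every history $X$ of length $0\le i\le S$, add a path $P(X)$. It starts at the root if $i=0$, and at the end of $P(X_0,\dots,X_{i-2})$ otherwise. All its other nodes are new.

   (a) If $i<S$, the path has $p_i/c$ edges, possibly none. Each edge represents $c$ consecutive pulls of stage $i$.

   (b) If $i=S$, the path has $D/(2C)$ edges and ends in a leaf. By Lemma 3.1, each of the $D$ output nodes holds at least $c$ tokens. Select $c$ tokens at each output. At the leaf, prescribe for each of these $Dc$ attributes its target value.

No other values are prescribed.

LEMMA 5.1. *If the formula is satisfiable then $OPT\le c$, and otherwise $OPT>Cc$. The tree has depth $2^{O(\lambda)}$, and $k\le\mathrm{poly}(N)\,|\mathcal Y|\,c\,2^{O(\lambda)}$. Given $\mathcal Y$, the instance can be constructed in time $\mathrm{poly}(N)\,2^{c\,2^{O(\lambda)}}$.*

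*Proof.* We treat the two cases and then the size.

**Completeness.** Let $(a_u),(b_v)$ satisfy all edges. At the root, give attribute $(v,Y,t)$ the value $\mathbf 1[b_v\in Y]$. Fix a test, and write $b_j=b_{v_j}=\pi_{e_j}(a_u)$. We label its paths from top to bottom, maintaining this invariant:

> A token located at a node $x$ of $\Gamma_j$ with $b_j\in W(x)$ has its target value.

The invariant holds at the root by (T1), and deleting tokens preserves it.

Consider a pull at a node $x$ of $\Gamma_j$. If $b_j\notin W(x)$, we change nothing. If $b_j\in W(x)$, we set the $B$ arriving tokens to their target values. By (D) and the invariant, all but at most one of them have those values already. So each pull changes at most one attribute, and each edge of type (a) changes at most $c$.

Now consider a path of type (b). If $b_j$ is outside the residue of $\Gamma_j$, the tokens selected at its output have their target values by the invariant. By (T2) with $a=a_u$, there are at most $D/(2C)$ other indices $j$. For each of them we use one edge of the path to set its $c$ selected tokens. The resulting labeling agrees with all prescribed values and has cost at most $c$.

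**Soundness.** Suppose that the formula is unsatisfiable but some labeling has cost at most $Cc$. For each $v\in V$ and $Y\in\mathcal Y$, let $f_v(Y)$ be a most frequent value at the root among the attributes $(v,Y,t)$, $t\in[M]$. By decodability, $f_v$ supports a derivation $\Gamma^v$ with at most $2^\lambda$ nodes and heights at most $\lambda$, whose residue $K_v$ has size at most $\kappa$.

For $u\in U$ and $a\in A$, let $E_{u,a}$ be the set of edges $e=(u,v)$ with $\pi_e(a)\in K_v$. We claim that for some $u$, every $E_{u,a}$ contains at most a $\kappa\epsilon=1/(4C)$ fraction of the edges at $u$. If not, choose for each $u$ a value $a_u$ that exceeds this fraction. Choose each $b_v$ uniformly from $K_v$, or arbitrarily if $K_v$ is empty. The expected fraction of satisfied edges then exceeds $\epsilon$, contradicting Theorem 2.1.

Fix such a $u$. By the choice of $D$ and a union bound over $A$, some sample $(e_1,\dots,e_D)$ at $u$ has at most $D/(2C)$ entries in each $E_{u,a}$. Let $\Gamma_j$ be a copy of $\Gamma^{v_j}$. Then (T2) holds.

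For each source $x$ of $\Gamma_j$, choose $Y_x$ with $W(x)\subseteq W_{f_{v_j}}(Y_x)$, and put $\beta_x=1-f_{v_j}(Y_x)$. Then (T1) holds. At least $M/2=sm$ attributes $(v_j,Y_x,t)$ have the value $f_{v_j}(Y_x)$ at the root. There are at most $s$ sources in all, so we can give each source $m$ such attributes, using no attribute twice. We have found a test in which *no* token has its target value at the root.

We now descend through the paths of this test, keeping the property that no undeleted token has its target value at the current tree node. Suppose that we have reached the start of $P(X)$, where $X$ has length $i<S$. Let $X_i$ be the set of undeleted tokens that have their target values at the end of $P(X)$. Each of them changed value along the path, so

$$|X_i|\le Cc\cdot p_i/c=Cp_i .$$

Thus $X_i$ is a legal deletion set. We continue to the path $P(X_0,\dots,X_i)$, and the property is restored.

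After $S$ stages we reach a path of type (b). None of its $Dc$ selected tokens has its target value at the start, and all of them do at the leaf. But the path allows at most $Cc\cdot D/(2C)=Dc/2$ changes. This is a contradiction.

**Size.** We have $k=|V|\,|\mathcal Y|\,M$. By Lemma 3.1 the depth is at most $sQ/c+D$. The first two bounds now follow from (2).

There are at most $\mathrm{poly}(N/\epsilon)\,2^{O(D)}$ samples. Given a sample, a test is described by the following data for each of at most $s$ nodes: its set, its in-neighbors, whether it is an output, and, for a source, $Y_x$, $\beta_x$ and a subset of $[M]$. This takes $O(s(|L|+B\lambda+M))\le c\,2^{O(\lambda)}$ bits. A history consists of at most $S$ subsets of at most $sm$ tokens, so it also takes $c\,2^{O(\lambda)}$ bits.

We enumerate all these descriptions, check them, and simulate the builder. Checking (T2) requires a pass over $A$, and writing a label requires a pass over the attributes. Both $|A|$ and $|\mathcal Y|\le 2^{|L|}$ are at most $2^{2^{O(\lambda)}}$. The time bound follows. ∎

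THEOREM 5.1. *For all positive integers $C$ and $c$, a 3SAT formula of size $N$ can be transformed in time $\mathrm{poly}(N)\,2^{c\,2^{O(C)}}$ into a taxonomy labeling instance with the following properties. The attributes are binary, only leaves have prescribed values, and the depth is $2^{O(C)}$. If the formula is satisfiable then $OPT\le c$, and otherwise $OPT>Cc$.*

*Proof.* Apply Lemma 5.1 with $\kappa=\lceil 2^{\alpha B}\rceil$, $\lambda=4B=32C$, and $\mathcal Y$ the family of all subsets of $L$. This family is decodable by Lemma 4.1. The value of $\kappa$ does not depend on $|L|$, so it can be fixed before Theorem 2.1 is invoked. ∎

COROLLARY 5.1. *There is a constant $\gamma>0$ such that the following problems are NP-hard, both for taxonomy labeling with binary attributes and for multicut packing on trees:*

*(a) distinguishing $OPT\le1$ from $OPT>\gamma\log\log n$;*

*(b) for each sufficiently large constant $d$, distinguishing $OPT\le1$ from $OPT>\gamma\log d$ on trees of depth at most $d$.*

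*Proof.* Take $c=1$. For (a), let $C=\lfloor\gamma'\log\log N\rfloor$, with the constant $\gamma'>0$ small enough that the reduction runs in polynomial time. After adding blank leaves if necessary, we have $N\le n\le N^{O(1)}$. Hence $C=\Omega(\log\log n)$. For (b), let $C=\lfloor\gamma'\log d\rfloor$, with $\gamma'$ small enough that the depth is at most $d$. The statements for multicut packing follow from the reduction in Section 2. ∎

## 6 A matching approximation algorithm

Consider a multicut packing instance with at least one pair, on a rooted tree of depth $d$. The relaxation of [14] assigns nonnegative lengths $x^i_e$. It requires the path between each pair in $M_i$ to have $x^i$-length at least 1, and it minimizes $\max_e\sum_i x_e^i$.

Let $x$ be an optimal solution and let $z$ be its value rounded up to an integer. Then $1\le z\le OPT$. Put

$$\ell=\min\{k,\lceil\log n\rceil\},\qquad h=\min\{d,\lceil\ell/z\rceil\},\qquad r=\lceil5zH_{4h}\rceil,$$

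where $H_t$ is the $t$-th harmonic number.

**The Algorithm.** All sets $F_i$ are initially empty.

1. Make two passes down the tree, one for each $\sigma\in\{0,2h\}$. Carry one cup for each $i\in[k]$, copying the cups at branching nodes. Reset all cups to zero at the root and at each node of depth $\sigma\pmod{4h}$. On an edge $e$, first pour $x_e^i$ into cup $i$ for every $i$. Then empty the $r$ fullest cups (all of them if $k<r$), and add $e$ to $F_i$ for each cup $i$ so emptied.

2. If $h=d$, stop. Otherwise define a set $J_w\subseteq[k]$ for each node $w$ whose depth is a positive multiple of $h$.

   If $\ell=k$, let $J_w=[k]$. If $\ell<k$, choose offsets $\theta_i\in[0,1/4)$ as described in the proof below. Let $\rho_i(w)$ be the $x^i$-distance from the root to $w$, and let $w'$ be the ancestor $h$ levels above $w$. Put $i$ in $J_w$ if the interval $(\rho_i(w'),\rho_i(w)]$ meets $\theta_i+\frac14\mathbb Z$.

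   Split $J_w$ into $h$ parts of size at most $\lceil|J_w|/h\rceil$. For each $i$ in the $t$-th part, add to $F_i$ all edges on the $t$-th level below $w$.

THEOREM 6.1. *The algorithm can be implemented in deterministic polynomial time. It returns a multicut packing of cost*

$$O\Big(OPT\cdot\log\Big(2+\min\Big\{d,\ \frac{k}{OPT},\ \frac{\log n}{OPT}\Big\}\Big)\Big).$$

*Proof.* Call a path *vertical* if it joins a node to one of its descendants. The path of a pair in $M_i$ splits into at most two vertical paths, and one of them has $x^i$-length at least $1/2$. It suffices to show that $F_i$ meets every such vertical path.

**Feasibility.** We first bound the cups as in [6]. Pad the list of cups with empty ones. Let $\mu_t(j)$ be the average content of the $j$ fullest cups after $t$ edges have been processed since the last reset. Each edge adds at most $z$ in total and then empties the $r$ fullest cups. Hence

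$$\mu_t(j)\le\mu_{t-1}(j+r)+\frac z{j+r}.$$

Since $\mu_0=0$ and $t\le4h$, we obtain $\mu_t(1)\le zH_{4h}/r\le1/5$.

A vertical path with at most $2h$ edges has no reset at an interior node in one of the two passes. If its $x^i$-length is at least $1/4$, cup $i$ must be emptied on one of its edges in that pass. So step 1 cuts it.

Now let $P$ be a vertical path of $x^i$-length at least $1/2$. Consider its lowest $2h$ edges, or all of $P$ if it has fewer. If this part has length at least $1/4$, we are done. Otherwise $d>2h$, so step 2 was run, and the rest of $P$ has length greater than $1/4$.

If $\ell<k$, this upper part contains an edge $e$ on which $\rho_i$ passes a point of $\theta_i+\frac14\mathbb Z$. If $\ell=k$, let $e$ be any edge of the upper part. Let $w$ be the first node of $P$ below $e$ whose depth is a multiple of $h$. Then $i\in J_w$, and $P$ continues for at least $h$ edges below $w$. Step 2 adds one of these edges to $F_i$.

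**Solution cost.** Step 1 uses each edge at most $2r$ times. If step 2 is run, then $zh\ge\ell$. We show that we can ensure $|J_w|\le7zh$ for all $w$. This is clear if $\ell=k$.

Otherwise, choose the offsets independently and uniformly. For a fixed $w$, the events $i\in J_w$ are independent, and their probabilities sum to at most $4zh$. Therefore

$$\mathbb E\Big[\sum_w2^{|J_w|}\Big]\le n\,e^{4zh}.$$

Each offset has only $O(n)$ essentially different values. The method of conditional expectations thus finds, in polynomial time, offsets for which the sum is at most $ne^{4zh}$. Then $|J_w|\le\log n+6zh\le7zh$.

In step 2 each edge is used by at most one node $w$, and hence at most $7z$ times. The total cost is $O(z\log(2+h))$. The theorem follows because $z\log(2+\min\{d,\ell/z\})$ is nondecreasing in $z$, and $z\le OPT$. ∎

COROLLARY 6.1. *Assume P ≠ NP. For taxonomy labeling and for multicut packing on trees, the best polynomial-time approximation ratio is $\Theta(\log\log n)$ as a function of $n$, and $\Theta(\log d)$ as a function of the depth $d$.*

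*Proof.* Combine Corollary 5.1 and Theorem 6.1. ∎

**Extensions and refinements.** The two bounds also match when the optimum is larger than 1. Let $c=c(N)$ be a positive integer, computable in polynomial time and at most a sufficiently small constant times $\log N$. Theorem 5.1 remains a polynomial-time reduction for some $C=\Theta(\log(\log N/c))$. So it is NP-hard to distinguish $OPT\le c$ from $OPT>\Omega(c\log(\log n/c))$. Up to a constant factor, this is the guarantee of Theorem 6.1.

## 7 Hardness in terms of the number of attributes

The long code uses doubly exponentially many attributes in $C$. A much smaller family is also decodable, at the price of taller derivations.

LEMMA 7.1. *The family of subsets of $L$ of size at most $B$ is $(B,\lambda)$-decodable, where $\lambda=4B\max\{1,\lceil\log_4|L|\rceil\}$.*

*Proof.* If $f(Y)=1$ for some $Y$ in the family, then $L\setminus Y$ is a dissent set. A single node carrying this set is a derivation with residue $Y$.

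Otherwise every set of size at most $B$ is a dissent set. We show by induction on $j$ that every $Z\subseteq L$ with $|Z|\le B4^j$ is the output set of a derivation supported by $f$, with at most $2^{4Bj}$ nodes and heights at most $3Bj$.

For $j=0$, use a single node. For $j\ge1$, split $Z$ into $4B$ blocks of size at most $4^{j-1}$, and form the cube on these blocks. Each source of the cube carries a set of size at most $B4^{j-1}$. Identify it with the output of a new copy of the derivation for that set. Outputs have no out-neighbors, so the degree bounds are preserved. The number of nodes grows by a factor of at most $2^{4B}$, and the height grows by at most $3B$.

Taking $Z=L$ gives an empty residue. ∎

THEOREM 7.1. *Suppose that, for some $\delta>0$, 3SAT formulas of size $N$ cannot be decided in time $2^{N^\delta}$. Then no polynomial-time algorithm for taxonomy labeling, or for multicut packing on trees, has approximation ratio $o(\log k/\log\log k)$.*

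*Proof.* Apply Lemma 5.1 to the family of Lemma 7.1, with $c=1$, $\kappa=B$ and $C=\lfloor\zeta\log N/\log\log N\rfloor$ for a small constant $\zeta>0$. Here $1/\epsilon=32C^2$, so $|L|\le C^{O(1)}$. It follows that

$$\lambda=O(C\log C)=O(\zeta\log N),\qquad |\mathcal Y|\le(|L|+1)^B\le2^{O(\lambda)} .$$

Thus $k\le N^{O(1)}$, and by adding unused attributes we may assume $k\ge N$. The construction takes time $\mathrm{poly}(N)\,2^{N^{O(\zeta)}}$.

For large $N$, an algorithm with the stated ratio has ratio below $C$ on these instances, and so decides the formula. If $\zeta$ is small enough, the total running time is less than $2^{N^\delta}$, a contradiction. ∎

We leave open whether Theorem 7.1 can be improved to match the $O(\log k)$ ratio of Theorem 6.1. By Lemma 5.1, it would suffice to construct efficiently a family of $2^{O(B)}$ sets that is $(2^{O(B)},O(B))$-decodable. Lemma 4.1 achieves these decoding parameters, but with a larger family.
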